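# A Short Identifiability Proof for Mixed Nonlinear Causal Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wei and Feng introduced a nonlinear structural equation model for continuous and binary variables. Their main result asserts that its graph is identifiable under a condition on adjacent binary variables. That assertion is false as stated: we give a smooth, nonlinear and faithful counterexample with three variables. We then give a short proof of a corrected statement for the same class of graphs. Under the usual nonlinearity and faithfulness assumptions, it suffices that the threshold of each binary variable avoid finitely many values. The proof removes one sink at a time and uses no derivatives. Examples show that none of the three assumptions can be deleted.**

***Index Terms*—causal discovery, identifiability, mixed data, Gaussian mixture, convexity**

## I. Introduction

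Causal discovery asks how much of a causal graph can be read from an observed distribution. Under faithfulness, conditional independences reveal the skeleton and the v-structures [1], [2]. Restricting the structural equations can reveal more. For nonlinear additive noise models, Hoyer et al. [3] orient a pair through a third-order differential equation, and Peters et al. [4] pass from pairs to graphs. Rolland et al. [5] treat Gaussian noise more briefly, recognizing a sink by a second derivative of the log-density.

Several mixed models have been studied, each under its own conditions [6]–[9]. Song et al. [10] extend the sink criterion to count variables, and Mishra and Mitra [11] orient edges between ordinal and exponential-family variables. The multivariate results of both papers require discrete variables to take at least three values. For a single mixed pair, Maeda et al. [12] assume, as a genericity condition, that a discrete effect does not split its cause into shifted copies of one distribution.

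Wei and Feng [13] proposed the mixed nonlinear causal model (MNCM), in which binary variables arise by thresholding. Their main result [13, Corollary 1] asserts that the graph is identifiable under the following condition.

**(C)** *For every two adjacent binary nodes, some third node is a parent of exactly one of them.*

Their argument selects a reversed edge using [4] and applies a result for that type of edge. However, their result for a mixed pair needs a continuous cause to be Gaussian, which can fail inside a larger graph. This gap cannot be closed, since Example 1 below refutes the assertion. We therefore do not prove the literal statement.

In this paper, we prove it for every graph satisfying (C), with three qualifications.

1. Nonlinearity, which [13] does not define, is understood argument by argument as in [4], [5]. We need it only on edges between continuous nodes.
2. If there are adjacent binary nodes, we assume faithfulness. The proof of [13, Theorem 3] uses it tacitly to detect v-structures.
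3. Each threshold avoids a finite set. This is the substantive correction.

Mixed pairs and purely continuous models are covered without any excluded thresholds and without faithfulness.

The proof is one induction followed by a short graph argument. It needs neither the differential equation of [3], nor the reduction to pairs in [4], nor any result of [13]. We take sink removal from [5], the contrast between a Gaussian and a Gaussian mixture from [13], and the graph argument from Chickering [14]. What we add is a monotonicity argument for binary sinks and a convexity argument for continuous sinks.

## II. Mixed Nonlinear Causal Models

We first fix the model, and then identify the parents of the continuous nodes and the rest of the graph in turn.

### A. Model definition

Let $\mathcal G$ be a directed acyclic graph (DAG) on $\{1,\dots,D\}$ with parent sets $\mathrm{PA}_i$. Each node is continuous or binary. A sink is a node without children. We write $\varphi_\tau$ for the density of $\mathcal N(0,\tau^2)$ and $\Phi$ for the standard normal distribution function.

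*Definition 1:* **(MNCM)** *An MNCM with graph $\mathcal G$ is a system*

$$
X_i=\begin{cases} f_i(X_{\mathrm{PA}_i})+\epsilon_i, & i \text{ continuous},\\[2pt] \mathbf 1\{f_i(X_{\mathrm{PA}_i})+\epsilon_i>t_i\}, & i\text{ binary},\end{cases}\tag{1}
$$

*with independent noises $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$, $\sigma_i>0$. Each $f_i$ is continuous and depends on every one of its arguments. Moreover:*

**(N)** *If $j\to i$ joins two continuous nodes, then $f_i$ is not affine in $x_j$ for some values of its other arguments.*

In [13] the thresholds $t_i$ are absorbed into the functions $f_i$, which are taken to be three times differentiable. Continuity suffices here.

The joint density is $p=\prod_i p_i$, where $p_i$ is the conditional density of $X_i$ given its parents. Integrals over binary coordinates are sums. Every factor is positive and continuous, so two MNCMs with the same distribution have the same density at every point. A model is *faithful* if its conditional independences are exactly the d-separations of its graph.

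### B. Identifiability

Number the nodes in a topological order of the true graph $\mathcal G$. We start from an easy case of the identifiability of finite mixtures [15].

*Lemma 1: Let $Z=M+\eta$, where $M$ takes finitely many values and $\eta\sim\mathcal N(0,\tau^2)$ is independent of $M$. Then the law of $Z$ determines $\tau$ and the law of $M$. In particular, if $Z$ is Gaussian, then $M$ is constant.*

*Proof:* We have $\mathbb Ee^{sZ}=e^{\tau^2s^2/2}\,\mathbb Ee^{sM}$. Since $M$ is bounded, $s^{-2}\log\mathbb Ee^{sZ}\to\tau^2/2$ as $s\to\infty$. This determines $\tau$, and hence the moment generating function of $M$. ■

**Binary sinks.** A binary variable may imitate a parent of an earlier continuous variable. We show that this happens at only finitely many thresholds.

*Definition 2:* **(Regular Model)** *The threshold $t_b$ of a binary node $b$ is exceptional if, for some continuous node $j<b$ and some $S\subseteq\{1,\dots,b-1\}\setminus\{j\}$,*

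$$
X_j\mid X_S,X_b\ \sim\ \mathcal N\big(g(X_S,X_b),\tau^2\big),\tag{2}
$$

*where $\tau>0$ and $g$ is a continuous function that depends on its last argument. A model is regular if none of its thresholds is exceptional.*

*Lemma 2: Fix $f_b$, $\sigma_b$ and the equations of the nodes before $b$. Then only finitely many values of $t_b$ are exceptional, at most two for each pair $(j,S)$.*

*Proof:* The law of $(X_1,\dots,X_{b-1})$ does not depend on $t=t_b$. On the other hand,

$$
\pi_t(s):=P(X_b=1\mid X_S=s)=\mathbb E\left[\Phi\left(\frac{f_b(X_{\mathrm{PA}_b})-t}{\sigma_b}\right)\,\middle|\,X_S=s\right]
$$

lies in $(0,1)$ and is strictly decreasing in $t$. If (2) holds, then for almost every $s$ the law of $X_j$ given $X_S=s$ is

$$
(1-\pi_t(s))\,\mathcal N(g(s,0),\tau^2)+\pi_t(s)\,\mathcal N(g(s,1),\tau^2).\tag{3}
$$

Suppose (2) holds for three thresholds, each with its own $g$ and $\tau$. For the first, the two means differ on a nonempty open set, which has positive probability. Choose $s$ in this set at which all three representations (3) hold. They represent the same law, so by Lemma 1 they have the same unordered pair of weights $\{w,1-w\}$. Thus $\pi_t(s)\in\{w,1-w\}$ for three values of $t$, contradicting strict monotonicity. ■

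**Continuous sinks.** The next lemma extends the sink criterion of [5, Lemma 1] to models with binary nodes. It holds for all thresholds. We write $x_{-v}$ for the coordinates other than $v$.

*Lemma 3: Let $v$ be a continuous node of an MNCM whose density has the form $h(x_{-v})\,\varphi_\tau(x_v-m(x_{-v}))$, with $h$ and $m$ continuous. Then $v$ is a sink.*

*Proof:* Suppose $v$ has children $c_1,\dots,c_k$, listed in topological order. Write $x$ for the value of $v$ and $y=(y_1,\dots,y_k)$ for the values of the children. Fix all other coordinates arbitrarily. The factors of $p$ belonging to the other nodes do not contain $x$, so

$$
Q(x,y):=p_v\,p_{c_1}\cdots p_{c_k}=r(y)\,\varphi_\tau(x-m(y))\tag{4}
$$

for some positive function $r$. Integrating the product over $y_k,\dots,y_1,x$ in turn shows that $Q$ is a probability density.

Suppose a child $c=c_l$ is continuous. Fix $y_1,\dots,y_{l-1}$ as well, so that $f_c$ is a function of $x$ alone. Integrate (4) over $y_{>l}$, multiply by $e^{x^2/(2\tau^2)}$, and take logarithms:

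$$
\frac{y_lf_c(x)}{\sigma_c^2}+u(x)=\frac{y_l^2}{2\sigma_c^2}+\log\int e^{x\,m(y)/\tau^2}\,r(y)\,\varphi_\tau(m(y))\,dy_{>l},
$$

where $u$ does not depend on $y_l$. By Hölder's inequality, the right side is convex in $x$. Dividing by $|y_l|$ and letting $y_l\to\pm\infty$ shows that both $f_c$ and $-f_c$ are convex. So $f_c$ is affine in $x$ for all choices of the fixed values, contrary to (N).

Hence all children are binary. Let $(X,Y)$ have density $Q$. Then $X$ has the Gaussian density $p_v$, while (4) says that $X=m(Y)+\eta$ with $\eta$ Gaussian and independent of $Y$. By Lemma 1, $m(Y)$ is constant, so $X$ and $Y$ are independent. Therefore $p_{c_1}=Q(y_1\mid x)$ does not depend on $x$, whatever the fixed values. This contradicts $v\in\mathrm{PA}_{c_1}$. ■

**Parents of continuous nodes.** We can now remove sinks of either type.

*Theorem 1: Let a regular MNCM with graph $\mathcal G$ and an arbitrary MNCM with graph $\mathcal G'$ have the same distribution. Then every continuous node has the same parents in $\mathcal G$ and $\mathcal G'$.*

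*Proof:* We use induction on $D$, the case $D=1$ being trivial. Primes refer to the second model. Node $D$ is a sink of $\mathcal G$, and deleting it leaves a regular MNCM for $X_{-D}$.

Suppose $D$ is continuous. The first model shows that $p$ has the form in Lemma 3, so $D$ is also a sink of $\mathcal G'$. Both $f_D$ and $f'_D$ equal $\mathbb E[X_D\mid X_{-D}]$, so $\mathrm{PA}_D=\mathrm{PA}'_D$. Delete $D$ from both models and apply the induction hypothesis.

Suppose $D$ is binary. It has no continuous child $j$ in $\mathcal G'$, since the equation of $j$ would give (2) with $b=D$ and $S=\mathrm{PA}'_j\setminus\{D\}$. We eliminate $D$ from the second model, in the spirit of [16]. Factor the law of $X_{-D}$ by the chain rule, along a topological order of $\mathcal G'$ with $D$ omitted.

- A continuous node still has all its $\mathcal G'$-parents among its predecessors, so it keeps its equation.
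- A binary node equals $1$ with some conditional probability $q\in(0,1)$. This function is continuous, being a ratio of finite sums of products of the factors $p'_i$. It is realized in (1) by $f=\Phi^{-1}(q)$, $\sigma=1$ and $t=0$, with the arguments on which $q$ depends as parents.

This is an MNCM for $X_{-D}$ in which every continuous node keeps its $\mathcal G'$-parents. The induction hypothesis completes the proof. ■

**The whole graph.** A v-structure is a triple $i\to j\leftarrow z$ with $i$ and $z$ nonadjacent. We use the theorem of Verma and Pearl [2] that DAGs with the same d-separations have the same skeleton and v-structures. We also use the following fact from [14, Lemma 2], whose proof is included in the appendix.

*Lemma 4: Let $\mathcal G\ne\mathcal G'$ be DAGs with the same skeleton and v-structures. Then some edge $i\to j$ of $\mathcal G$ is reversed in $\mathcal G'$ and satisfies $\mathrm{PA}_j=\mathrm{PA}_i\cup\{i\}$ in $\mathcal G$.*

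We obtain the corrected form of the main result of [13].

*Corollary 1: Take any DAG $\mathcal G$ satisfying (C), and any functions and noise variances allowed by Definition 1. Choose the thresholds in topological order, each outside the finite set of Lemma 2. If the resulting model is faithful, then every faithful MNCM with the same distribution has graph $\mathcal G$. If $\mathcal G$ has no adjacent binary nodes, both faithfulness requirements can be dropped.*

*Proof:* Suppose a second faithful model has graph $\mathcal G'\neq\mathcal G$. The graphs have the same d-separations, so Lemma 4 supplies a reversed edge $i\to j$ with $\mathrm{PA}_j=\mathrm{PA}_i\cup\{i\}$. Each endpoint has different parents in the two graphs, so both are binary by Theorem 1. This contradicts (C).

For the last assertion, Theorem 1 shows that the two models have the same factors at continuous nodes. Cancel these and fix the continuous coordinates. What remains is an equality $\prod_bp_b=\prod_bp'_b$ between two laws of the binary variables. The left side makes these variables independent with marginals $p_b$. On the right, $p'_b$ is the conditional law of $X_b$ given its binary predecessors in a topological order of $\mathcal G'$. Hence $p'_b=p_b$, and the parents of $b$ agree. ■

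A purely continuous model has no thresholds and is therefore regular. A mixed pair is also always regular. Indeed, a binary cause has no predecessor, while a continuous cause is Gaussian, so that Lemma 1 rules out (2). Thus Corollary 1 contains both the nonlinear Gaussian result of [4] and the pair theorem [13, Theorem 1] in full.

## III. Counterexamples

We test each assumption while retaining the other two. All functions below are smooth, and every graph satisfies (C).

### A. Exceptional thresholds

*Example 1:* Let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent standard normal variables, put $\varphi=\varphi_1$, and define

$$
q(x)=\frac{\varphi(x-1)}{\varphi(x)+\varphi(x-1)}=\frac1{1+e^{1/2-x}}.
$$

Consider the chain $A\to X\to B$ given by

$$
A=\mathbf 1\{\epsilon_1>0\},\qquad X=A^2+\epsilon_2,\qquad B=\mathbf 1\{\Phi^{-1}(q(X))+\epsilon_3>0\}.
$$

The function $\Phi^{-1}\circ q$ is not affine, because $q$ has exponential rather than Gaussian tails. No binary nodes are adjacent. So all hypotheses of [13, Corollary 1] hold.

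Here $q(X)=P(A=1\mid X)$ is the familiar logistic posterior of Gaussian discriminant analysis, and $B$ is a fresh draw from it. The joint density is

$$
p(a,x,b)=\frac{\varphi(x-a)\,\varphi(x-b)}{2\,(\varphi(x)+\varphi(x-1))}.
$$

It is symmetric in $a$ and $b$. Exchanging $A$ and $B$ in the equations therefore gives the same distribution with graph $B\to X\to A$. **This refutes [13, Corollary 1].**

Both models are faithful. Since $P(A=1\mid X,B)=q(X)$ is not constant, $A$ and $X$ are dependent both marginally and given $B$. The same holds with $A$ and $B$ exchanged. Finally, $\operatorname{Cov}(A,B)=\operatorname{Var}q(X)>0$.

### B. Faithfulness

*Example 2:* Let $U,V,W$ be binary nodes without parents. Give them a common binary child $B$ with $f_B(u,v,w)=(1-u)v+uw$. With no continuous nodes, the model is regular for all thresholds.

Given $U=0$, the variable $W$ is independent of $(V,B)$. Given $U=1$, the variable $V$ is independent of $(W,B)$. Hence

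$$
p(u,v,w,b)=p(u)\,p(v)\,p(b\mid u,v)\,p(w\mid u,b).
$$

The third factor varies with $v$ exactly when $u=0$, and the fourth varies with $b$ exactly when $u=1$. So each depends on both conditioning variables. This gives a second MNCM, with edges $U\to B\leftarrow V$ and $U\to W\leftarrow B$, which also satisfies (C). No choice of thresholds can therefore replace faithfulness.

### C. Nonlinearity

*Example 3:* Let $Z,\epsilon_1,\epsilon_2$ be independent centered Gaussians with variances $1,1,3/4$, and put

$$
X=Z^2+\epsilon_1,\qquad Y=\tfrac12(X+Z^2)+\epsilon_2 .
$$

Both functions are nonlinear, but the second violates (N). The pair $(X-Z^2,Y-Z^2)$ is independent of $Z$ and is standard bivariate normal with correlation $1/2$. So the distribution is symmetric in $X$ and $Y$, and the edge between them can be reversed.

The model is faithful to its complete graph. All pairs are marginally dependent, since $\mathbb E[X\mid Z]=\mathbb E[Y\mid Z]=Z^2$ and $\operatorname{Cov}(X,Y)>0$. The equation for $Y$ and the symmetry show that each pair is also dependent given the third variable.

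## IV. Conclusion

The identifiability claim of Wei and Feng fails because a binary effect can imitate the label of a Gaussian mixture. Its conditional probability must then match a mixture weight, which happens at only finitely many thresholds. Away from these thresholds, sink removal identifies the parents of all continuous variables, and faithfulness together with (C) identifies the rest of the graph. Regularity is a sufficient condition, and we do not claim that every exceptional threshold destroys identifiability.

## Appendix

*Proof of Lemma 4 (following [14]):* Number the nodes in a topological order of $\mathcal G$. Among the edges $i\to j$ of $\mathcal G$ that are reversed in $\mathcal G'$, choose one with $j$ smallest and, subject to this, with $i$ largest. Suppose a third node $z$ is a parent in $\mathcal G$ of exactly one of $i$ and $j$.

If $z\to i$, then $z<i<j$, so $z$ and $j$ are nonadjacent. The edge $z\to i$ is not reversed, by the choice of $j$. Thus $z\to i\leftarrow j$ is a v-structure of $\mathcal G'$ but not of $\mathcal G$, a contradiction.

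If $z\to j$, then $z$ and $i$ are adjacent, since otherwise $i\to j\leftarrow z$ would be a v-structure of $\mathcal G$ but not of $\mathcal G'$. Hence $i\to z\to j$ in $\mathcal G$, and $i<z<j$. Neither edge is reversed, by the choice of $j$ and $i$. Together with $j\to i$ they form a cycle in $\mathcal G'$, again a contradiction. ■
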